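# The Memory of Efficient Remedians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each buffer of the remedian passes a single value to the next. With $k$ wide buffers, and so about $n^{1/k}$ cells of memory, the estimate is $(2/\pi)^{k-1}$ times as efficient as the median of the $n$ data. We ask how little memory suffices when a buffer may pass on several sorted values, computed by arbitrary min/max rules along an arbitrary tree of merges. The threshold is $\log^{3/2}n$. Root-$n$ consistency is attainable with $s$ cells if and only if $s=\Omega(\log^{3/2}n)$, and full efficiency if and only if $s/\log^{3/2}n\to\infty$. Among trees of logarithmic depth, the best efficiency is $(1+o(1))\exp(-\Theta(\log^3n/s^2))$ once $s$ exceeds a constant multiple of $\log n$.

## 1 Introduction

A *remedian* estimates a median by taking medians of medians. Data enter the first of $k$ buffers of $b$ cells, and a full buffer sends its median to the next buffer and starts afresh (Rousseeuw and Bassett, 1990). The method has several relatives:

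- Chao and Lin (1993) let the first buffer send a different order statistic, and Labo (2024) chains remedians of different widths.
- Munro and Paterson (1980), Manku et al. (1998) and Agarwal et al. (2013) let a buffer send many evenly spaced order statistics.

In each case the operations are fixed before the data arrive and are built from min and max. The estimate is therefore continuous and nondecreasing in every datum, and it commutes with increasing transformations. We study the following common generalization, which we call a *merge tree*.

1. A *packet* is a sorted list of reals, with repeats allowed. The schedule is a rooted, ordered tree with at most $n$ leaves, in which every internal node has at least two children. The $i$th leaf holds the packet $(X_i)$.
2. An internal node $v$ holds a packet of prescribed length $r_v\ge1$. Each entry is a prescribed min/max expression in the entries of its children's packets. When the last child is complete, the packet of $v$ is written and those of its children are erased.
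3. The root $o$ has $r_o=1$, and its entry $T$ is the estimate.

The tree *has $s$ cells* if the total length of the packets in existence never exceeds $s$. The tree and its rules form the program and are not counted as memory. They may depend on $n$ and on independent coin flips, but not on the data. A $k\times b$ remedian is a merge tree with at most $kb+1$ cells and every $r_v=1$.

### 1.1 Why Should a Buffer Pass Only One Value?

Labo (2024) shows that each extra row of a wide remedian multiplies its efficiency by $2/\pi$. This is the share of a normal variable's variance that its sign explains. A packet of $r$ values acts instead like a quantizer with $r+1$ levels, which can explain a share $1-\Theta(r^{-2})$. Over $\log n$ rows, a bounded total loss then calls for $r\asymp\sqrt{\log n}$, or $\log^{3/2}n$ cells in all.

This heuristic has two gaps. A merge need not lose anything, as when two sorted lists are merged and kept whole. And a tree need not have rows: in a lopsided tree, one packet can absorb a long run of small ones and so do the work of many rows. We prove that neither device lowers the threshold.

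### 1.2 Previous Work

| Method | Cells | Guarantee |
|---|---|---|
| Remedian, $b$ fixed | $O(\log n)$ | slower than root-$n$ |
| Remedian, $k$ fixed | $O(n^{1/k})$ | efficiency $(2/\pi)^{k-1}$ |
| Worst-case quantile sketches | $n^{1/2}$, up to logarithms | root-$n$ consistency |
| Theorem 3.1 | $O(\log^{3/2}n)$ | any fixed efficiency below 1 |

*Table 1: Memory and accuracy of buffer-based median estimators.*

In statistics, Rousseeuw and Bassett (1990), Chao and Lin (1993) and Chen and Chen (2005) find the limit laws of deep remedians. Labo (2024) treats wide ones and draws attention to the trade-off among memory, efficiency and robustness. Every root-$n$ consistent estimator in these papers uses $n^{\Omega(1)}$ cells.

In computer science, the sketches cited above and that of Karnin et al. (2016) guarantee rank error $\epsilon n$ with about $1/\epsilon$ cells. Outside our class, constant memory suffices. Tierney (1983) does arithmetic on the data, and McGregor and Valiant (2012) branch on comparisons and keep counters. Our lower bounds therefore separate merge trees from adaptive algorithms.

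The best earlier lower bound that we know to apply is $\Omega(\log n)$. Braverman et al. (2020) show that computing the majority of a stream of fair coins with large constant advantage takes $\Omega(\log n)$ bits. Wu et al. (2026) show that $M$ states retain at most a share $O(\log M/\log n)$ of the Fisher information in $n$ Gaussian observations. Lemma B.1 is a block version of the latter bound, proved by the chain-rule method of the former paper.

The closest work in method is Jain et al. (2019), on reconstruction from finite messages on regular trees. They argue that a nearly lossless score must be nearly normal, which a variable with few values cannot be, and they obtain polynomial bounds with unmatched exponents. We use this idea and their attention to fourth moments. We measure normality by the zero-bias distance of Goldstein and Reinert (1997), whose contraction under averaging appears in Goldstein (2004). Kanoria and Montanari (2011) study large deviations for finite messages on trees, and Yang et al. (2017) study how quantization losses add along a tree. Unevenly spaced quantizers are classical (Bennett, 1948).

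### 1.3 Our Contributions

We lower the memory sufficient for root-$n$ consistency from $n^{\Omega(1)}$ to $O(\log^{3/2}n)$. We raise the memory necessary from $\Omega(\log n)$ to $\Omega(\log^{3/2}n)$, for merge trees of every shape.

Section 2 reduces a merge tree to a computation on coin flips. Section 3 gives the construction and the matching lower bound. Section 4 finds the whole efficiency curve at logarithmic depth and adds robustness. Section 5 discusses what remains open, and the appendices hold the longer proofs.

We write $L:=\log n$ for the natural logarithm, $n_v$ for the number of leaves beneath $v$, and $c,C$ for positive constants that may change from line to line.

## 2 Preliminaries

### 2.1 Assumptions

The data $X_1,\dots,X_n$ are i.i.d. with continuous CDF $F$. We assume that $F(\bar\mu)=1/2$ and that $F$ has a derivative $f(\bar\mu)>0$ at $\bar\mu$. Estimates $T_n$ are *root-$n$ consistent* if $\sqrt n(T_n-\bar\mu)$ is tight. They have *efficiency* $e_n$ if $ne_n\to\infty$ and
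$$2f(\bar\mu)\sqrt{ne_n}\,(T_n-\bar\mu)\Longrightarrow\mathcal N(0,1).$$
This determines $e_n$ up to a factor $1+o(1)$. The sample median has efficiency 1.

### 2.2 A Merge Tree's Distribution

Fix $t$, and let $K_v$ count the entries of packet $v$ that are at most $t$. Thresholding commutes with min and max, and packets are sorted. Hence $K_v=\phi_v((K_u)_u)$, where $u$ runs over the children of $v$. The map $\phi_v$ is nondecreasing, sends $\mathbf 0$ to $0$, and sends $(r_u)_u$ to $r_v$.

Conversely, every such map comes from a min/max rule. If $y_{u,k}$ is the $k$th entry of packet $u$, take the $j$th entry of packet $v$ to be
$$\min_{\mathbf k:\ \phi_v(\mathbf k)\ge j}\ \ \max_{u:\ k_u\ge1}y_{u,k_u}.\tag{1}$$

Let $\Psi(p):=\Pr(K_o=1)$ when the leaf counts are i.i.d. Bernoulli$(p)$. Then $\Pr(T\le t)=\Psi(F(t))$, which extends the usual formula for the remedian. We normalize the density $\Psi'$ by
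$$\psi(p):=\Psi'(p)\sqrt{2\pi p(1-p)/n},\qquad \psi^*:=\max_{1/4\le p\le3/4}\psi(p).$$

**Lemma 2.1.** *If $\psi_n^*\to0$, then $\sqrt n|T_n-\bar\mu|\to\infty$ in probability. If $T_n$ has efficiency $e_n$, then $e_n\le(1+o(1))(\psi_n^*)^2$.*

*Proof.* For $t_n\to0$,
$$\Pr(|T_n-\bar\mu|\le t_n)\le(1+o(1))\,2f(\bar\mu)t_n\,\psi_n^*\sqrt{2n/\pi}.$$
For the first claim take $t_n=y/\sqrt n$. For the second take $t_n=y/(2f(\bar\mu)\sqrt{ne_n})$. The left side then tends to $2\Phi(y)-1$, which is asymptotic to $y\sqrt{2/\pi}$ as $y\to0$. ∎

A bound on $\psi^*$ for all deterministic trees survives averaging over coin flips, so we consider only deterministic trees from now on.

### 2.3 Scores and Losses

Fix $p\in[1/4,3/4]$. At leaf $i$ put $\xi_i:=(K_i-p)/\sqrt{p(1-p)}$, and let $W_v$ be the sum of the $\xi_i$ beneath $v$. Differentiating the Bernoulli likelihood gives
$$\psi(p)=\sqrt{2\pi/n}\;\mathbb E[K_oW_o].\tag{2}$$
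Define the *score*, the *information* and, at internal nodes, the *loss* by
$$S_v:=\mathbb E[W_v\mid K_v],\qquad I_v:=\mathbb ES_v^2,\qquad D_v:=\sum_{u\text{ child of }v}I_u-I_v.$$
Since $K_v$ is nondecreasing and nonconstant, $I_v>0$.

Suppose that the subtrees of the nodes $u\in\mathcal U$ partition the leaves beneath $v$. By independence, $\tilde S:=\sum_{\mathcal U}S_u$ equals $\mathbb E[W_v\mid(K_u)_{u\in\mathcal U}]$. Therefore
$$S_v=\mathbb E[\tilde S\mid K_v],\qquad \mathbb E(\tilde S-S_v)^2=\sum_{\mathcal U}I_u-I_v.\tag{3}$$
The last quantity is the total loss of the nodes above $\mathcal U$, up to and including $v$. Since $\mathbb E\xi_i^4\le3$, Jensen's inequality gives $\mathbb E\tilde S^2\le n_v$ and $\mathbb E\tilde S^4\le3n_v^2$.

### 2.4 Stein's Identity

For a centered, finitely supported $S$ with variance $I>0$, put
$$\beta(S):=\sup\bigl\{\,|\mathbb E[S\varphi(S)]-I\,\mathbb E\varphi'(S)|\ :\ \varphi'\text{ is 1-Lipschitz}\,\bigr\}.$$

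**Lemma 2.2.**

(a) *For independent summands, $\beta(\sum S_u)\le\sum\beta(S_u)$.*

(b) *If $\chi$ is 1-Lipschitz and $G\sim\mathcal N(0,I)$, then $|\mathbb E\chi(S)-\mathbb E\chi(G)|\le2\beta(S)/I$.*

(c) *If $S$ takes at most $r+1$ values, then $\beta(S)\ge I^{3/2}/(4r)$.*

(d) *If $I\le a$ and $\mathbb ES^4\le6a^2$, then $\beta(S)\le3a^{3/2}$. If also $S'$ is a conditional expectation of $S$, then $\beta(S')\le\beta(S)+8a\|S-S'\|_2$.*

*Proof.* (a) The expression inside the supremum splits as $\sum_u\mathbb E[S_u\varphi(S)-I_u\varphi'(S)]$. In each term, condition on the other summands.

(b) Rescale to $I=1$. The equation $\varphi'(x)-x\varphi(x)=\chi(x)-\mathbb E\chi(G)$ has a solution with $|\varphi''|\le2$ (Chen et al., 2011, Lemma 2.4).

(c) Let $\rho(x):=\mathbb E[S\mathbf 1_{\{S>x\}}]$. Then $0\le\rho\le\sqrt I/2$, $\int\rho=I$, and $\mathbb E[S\varphi(S)]=\int\varphi'\rho$. Take $\varphi'$ to be the distance to the support of $S$, so that $\varphi'(S)=0$. The set $\{\varphi'\le y\}$ has length at most $2(r+1)y$. Hence
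$$\beta(S)\ge\int_0^\infty\bigl(I-(r+1)y\sqrt I\bigr)_+\,dy=\frac{I^{3/2}}{2(r+1)}.$$

(d) Affine $\varphi$ contribute nothing, so assume $\varphi(0)=\varphi'(0)=0$. Then $|\varphi'(x)|\le|x|$ and $|(x\varphi(x))'|\le3x^2/2$. This gives $\beta(S)\le\frac12\mathbb E|S|^3+I^{3/2}\le3a^{3/2}$.

Put $D:=\|S-S'\|_2^2=I-\mathbb ES'^2$. Passing from $S$ to $S'$ changes the first term in the definition of $\beta$ by at most
$$\tfrac32\,\mathbb E\bigl[|S-S'|\max(S^2,S'^2)\bigr]\le\tfrac32\sqrt{12}\,a\sqrt D.$$
It changes the second by at most $I\sqrt D+D\sqrt I\le2a\sqrt D$. ∎

## 3 The Memory Threshold

Section 3.1 builds an asymptotically normal estimator, and Section 3.2 shows that no merge tree matches it with a smaller order of memory.

### 3.1 Asymptotic Normality with Few Cells

Given $s\ge512L$, let $r:=\lfloor s/(8L)\rfloor$. Let $J$ be the largest integer with $2^J\le n/L$, and put $m:=\lfloor n/2^J\rfloor$. The points
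$$x_i:=\frac{i}{r-|i|},\qquad |i|<r,$$
cut the line into $2r$ intervals, which we take closed on the right. We specify the rules through their counts, with expectations taken at $p=1/2$.

1. A row-0 packet is one datum, with score $S_0=2K_0-1$.
2. For $1\le j\le J$, a row-$j$ packet merges two row-$(j-1)$ packets, with scores $S'$ and $S''$. Put $Z:=(S'+S'')/\sqrt{2I_{j-1}}$. Number the intervals that $Z$ can occupy $0,1,\dots$ from left to right, and let $K_j$ be the number of the one it does occupy. The new score is $S_j=\mathbb E[S'+S''\mid K_j]$.
3. The root merges $m$ row-$J$ packets, and $K_o=1$ when their scores have a positive sum.

Each $S_j$ increases with $K_j$. These maps are therefore nondecreasing, and (1) turns them into min/max rules. In terms of data, each merge keeps certain weighted order statistics, closely spaced near the center and widely spaced in the tails.

**Theorem 3.1.** *Let $s=s_n\ge512\log n$. For large $n$ this tree has $s$ cells and depth at most $2\log n$. Its efficiency satisfies*
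$$\exp(-C\log^3n/s^2)\le e_n\le1,$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix A. ∎

The rank law of Labo (2024) carries over, by the same deconvolution.

**Corollary 3.2.** *If merge trees have efficiency $e_n\to e>0$, then the rank $R_n$ of $T_n$ satisfies $2\sqrt n(R_n/n-1/2)\Longrightarrow\mathcal N(0,1/e-1)$.*

*Proof.* The rank $R_n$ depends only on the ranks of the data. It is therefore independent of the order statistics $U_{(j)}$ of the $F(X_i)$. Also $R_n/n\to1/2$ in probability. Given $R_n$, the variable $2\sqrt n(U_{(R_n)}-R_n/n)$ is thus asymptotically standard normal. Since $2\sqrt n(U_{(R_n)}-1/2)\Longrightarrow\mathcal N(0,1/e)$, dividing characteristic functions gives the claim. ∎

### 3.2 A Lower Bound for Every Merge Tree

**Theorem 3.3.** *For every $\kappa>0$ there is a $c_\kappa>0$ such that every merge tree with $s$ cells satisfies*
$$(\psi^*)^2\le\max\Bigl\{\kappa^2,\ 1-c_\kappa\frac{\log^3n}{s^2}\Bigr\}+o(1).$$
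*The $o(1)$ term depends only on $n$ and $\kappa$.*

*Proof.* See Appendix B. ∎

The theorem places no condition on depth, balance or the number of children, and the rules may differ from node to node. It yields our main conclusion.

**Corollary 3.4.** *Among merge trees with $s_n$ cells:*

1. *root-$n$ consistency is attainable if and only if $\liminf s_n/\log^{3/2}n>0$;*
2. *efficiency tending to 1 is attainable if and only if $s_n/\log^{3/2}n\to\infty$.*

*Proof.* Theorem 3.1 gives sufficiency. If $s_n/L^{3/2}\to0$ along a subsequence, then Theorem 3.3, applied for every $\kappa$, gives $\psi_n^*\to0$ along it. If $s_n/L^{3/2}$ is bounded along a subsequence, then $\kappa=1/2$ gives $\limsup\psi_n^*<1$ along it. In both cases apply Lemma 2.1. ∎

## 4 Efficiency and Robustness at Other Budgets

### 4.1 The Efficiency Curve

A scheme in which each row consumes at least two packets from the row before has depth at most $\log_2n$. For such schemes the exponent in Theorem 3.1 is also correct far below the threshold.

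**Theorem 4.1.** *For every $A\ge2$ there is a $c_A>0$ such that every merge tree with $s\ge\log n$ cells and depth at most $A\log n$ satisfies*
$$(\psi^*)^2\le(1+o(1))\exp(-c_A\log^3n/s^2).$$
*Consequently, for $s\ge512\log n$, the best efficiency in this class is $(1+o(1))\exp(-\Theta(\log^3n/s^2))$.*

*Proof.* Appendix C proves the bound. The consequence follows from Lemma 2.1 and Theorem 3.1. ∎

At $s\asymp\log n$ the efficiency is $n^{-\Theta(1)}$. So the polynomial inefficiency of the narrow remedian is shared by every such tree of its size.

### 4.2 The Breakdown Point

Theorem 3.1 makes no claim about robustness, but a known sketch supplies it. With $O(\delta^{-1}\log^2n)$ cells, the Munro–Paterson merge tree returns, on every input, a value whose rank is within $\delta n$ of any prescribed rank (Manku et al., 1998).

Let $Q_\pm$ be such values for the ranks $(1/2\pm2\delta)n$. Compute them alongside the estimate $T$ of Theorem 3.1, with $s=\log^2n$.

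**Corollary 4.2.** *For fixed $0<\delta<1/6$, the min/max estimate $\operatorname{median}(Q_-,T,Q_+)$ uses $O(\delta^{-1}\log^2n)$ cells. It has efficiency 1 and breakdown point at least $1/2-3\delta-o(1)$.*

*Proof.* On every input its rank is within $3\delta n+O(1)$ of $n/2$. On i.i.d. data it equals $T$ with probability tending to one, by Corollary 3.2. ∎

For comparison, the wide remedian spends order $n^{1/k}$ cells on efficiency $(2/\pi)^{k-1}$ and breakdown point $2^{-k}$.

## 5 Conclusions and Discussion

The wide remedian needs polynomial memory because each buffer passes on only one value. With longer packets, order $\log^{3/2}n$ cells buy any fixed efficiency below 1, and no tree of merges is root-$n$ consistent with a smaller order.

These results are asymptotic, and we have not optimized the constants. We prove the threshold for all merge trees, but the exponential curve below it only at logarithmic depth. Our lower bounds also use the sortedness of packets. For streaming min/max programs on unsorted registers, Lemma B.1 and Theorem 3.1 place the threshold between $\log n$ and $\log^{3/2}n$, and we leave its value open.

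## Appendix A: Proof of Theorem 3.1

We begin with two facts. Unmarked expectations and norms refer to $p=1/2$. Note that $r\ge64$, and write $I_j=2(1-\lambda_j)I_{j-1}$.

**Fact A.1.** *We have $\lambda_j\le128/r^2\le1/32$ and $\mathbb ES_j^4\le4I_j^2$.*

*Proof.* The moment bound holds at $j=0$. If it holds at $j-1$, then $\mathbb EZ^4\le7/2$.

Let $\hat x$ be the endpoint nearest zero of the interval containing $x$. For $0\le i\le r-2$,
$$x_{i+1}-x_i=\frac r{(r-i)(r-i-1)}\le\frac{2(1+x_i)^2}r.$$
For $|x|\ge r-1$ we have $|x|\le(1+|x|)^2/r$. Thus $|x-\hat x|\le2(1+|x|)^2/r$ for all $x$. Conditional expectation minimizes squared error, so
$$\lambda_j\le\mathbb E(Z-\hat Z)^2\le4r^{-2}\bigl(1+(7/2)^{1/4}\bigr)^4\le128/r^2.$$
Jensen's inequality now gives $\mathbb ES_j^4/I_j^2\le(7/2)(32/31)^2\le4$. ∎

**Fact A.2.** *Let $\Lambda_j=1+\theta S_j+\rho_j$ be the likelihood ratio of $K_j$ at $p=(1+\theta)/2$ against $p=1/2$. If $\theta^2I_J\le1/100$, then $\|\rho_j\|_2\le\theta^2I_j$ for all $j\le J$.*

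*Proof.* We have $\rho_0=0$, and the $I_j$ increase. Mark the two children with primes. From $\Lambda_j=\mathbb E[\Lambda'\Lambda''\mid K_j]$ we get
$$\rho_j=\mathbb E[\rho'+\rho''+(\Lambda'-1)(\Lambda''-1)\mid K_j].$$
The three summands are orthogonal. By induction, $\|\Lambda'-1\|_2\le1.1|\theta|\sqrt{I_{j-1}}$. Hence
$$\|\rho_j\|_2^2\le(2+1.1^4)\theta^4I_{j-1}^2\le4(31/32)^2\theta^4I_{j-1}^2\le\theta^4I_j^2.\qquad∎$$

*Proof of Theorem 3.1.* At most $J+m+1\le4L$ packets exist at once, and each is shorter than $2r$. So $s$ cells suffice. The depth is $J+1\le2L$.

Put $e_n:=I_J/2^J$. Fact A.1 gives
$$1\ge e_n\ge(1-128/r^2)^J\ge\exp(-CL^3/s^2).$$
Also $ne_n\sim mI_J$ and $m\to\infty$.

Fix $y$. Let $t:=\bar\mu+y/(2f(\bar\mu)\sqrt{mI_J})$ and $\theta:=2F(t)-1$, so that $\theta\sqrt{mI_J}\to y$. Put $Y:=S_J/\sqrt{I_J}$. Facts A.1 and A.2 and the Cauchy–Schwarz inequality give
$$\mathbb E_\theta Y=\theta\sqrt{I_J}+O(1/m),\qquad \mathbb E_\theta Y^2=1+O(m^{-1/2}),$$
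$$\mathbb E_\theta\bigl[Y^2\mathbf 1_{\{|Y|>\epsilon\sqrt m\}}\bigr]\le\frac4{\epsilon^2m}+2\|\Lambda_J-1\|_2\longrightarrow0.$$
By Lindeberg's theorem, $m^{-1/2}$ times the sum of $m$ independent copies of $Y$ tends to $\mathcal N(y,1)$. Thus $\Pr(T\le t)=\Pr_\theta(K_o=1)\to\Phi(y)$. ∎

## Appendix B: Proof of Theorem 3.3

We first show that a memory with few states loses most of the information that reaches it in many small pieces.

**Lemma B.1.** *Let $Z_1,\dots,Z_q$ be disjoint blocks of at most $b$ variables $\xi_i$ each, and let $Y$ be the sum of all these variables. Let $K_0$ be constant, and let $K_j$ be a function of $(K_{j-1},Z_j)$ with at most $M$ values. Then, for every integer $h\ge2$,*
$$V:=\mathbb E\bigl(\mathbb E[Y\mid K_q]\bigr)^2\le C(q+h)\,b\,\frac{\log M}{\log h}.$$

*Proof.* Assume $V>0$. Pad the sequence on both sides with empty blocks that leave the state unchanged. Put $A:=\mathbb E[Y\mid K_q]/\sqrt V$ and $A_j:=\mathbb E[A\mid Z_{\le j}]$. Then $A_j$ is a function of $K_j$.

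For $\tau$ a power of two, let $Y_{j,\tau}$ be the sum over the blocks indexed by $(j-2\tau,j-\tau]$. Let $\iota_{j,\tau}$ be the mutual information between these blocks and $K_j$, given $Z_{\le j-2\tau}$.

By Hoeffding's lemma, $Y_{j,\tau}$ is sub-Gaussian with variance proxy $C\tau b$. By the Donsker–Varadhan inequality, its squared mean under another law is at most $C\tau b$ times the relative entropy of that law. Hence
$$\mathbb E\bigl(\mathbb E[Y_{j,\tau}\mid Z_{\le j-2\tau},K_j]\bigr)^2\le C\tau b\,\iota_{j,\tau},$$
and so
$$\mathbb E[AY_{j,\tau}]=\mathbb E[(A_j-A_{j-2\tau})Y_{j,\tau}]\le\|A_j-A_{j-2\tau}\|_2\sqrt{C\tau b\,\iota_{j,\tau}}.$$
Sum over $j$. The left sides add to $\tau\sqrt V$, and $\sum_j\|A_j-A_{j-2\tau}\|_2^2\le2\tau$. Cauchy–Schwarz gives $V\le Cb\sum_j\iota_{j,\tau}$.

Now sum over the powers $\tau\le h$. Only $1\le j\le q+2h$ contribute, and the chain rule gives $\sum_\tau\iota_{j,\tau}\le\log M$ for each $j$. ∎

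*Proof of Theorem 3.3.* Fix $p\in[1/4,3/4]$, and let $D^*$ be the total loss of the nodes with $n_v\le n^{3/4}$.

**Step 1: Reduction to a bound on $D^*$.** Let $S$ be the sum of the scores of the maximal nodes with $n_u\le n^{3/4}$. Its variance $V$ is at most $n-D^*$. Lemma 2.2(a,d) gives $\beta(S)\le3n^{11/8}$. Therefore
$$\mathbb E|S|\le\sqrt{2V/\pi}+6n^{11/24}.$$
This follows from Lemma 2.2(b) if $V\ge n^{11/12}$, and from $\mathbb E|S|\le\sqrt V$ otherwise. Since $\mathbb E[K_oW_o]=\mathbb E[K_oS]\le\frac12\mathbb E|S|$, identity (2) yields
$$\psi(p)^2\le1-D^*/n+o(1).$$
This proves the theorem when $s>L^2$. So assume that $s\le L^2$ and $\psi(p)\ge\kappa$. It remains to show, for large $n$, that
$$D^*\ge c\,nL^3/s^2.\tag{4}$$
From here on, constants may depend on $\kappa$.

**Step 2: Segments.** Say that $v$ has *class* $\ell$ if $2^\ell\le n_v<2^{\ell+1}$. A node has at most one child of its own class. The internal nodes of each class therefore form disjoint paths, which we call *segments*.

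For a segment $P$ of class $\ell$, put $N_P:=2^\ell$ and $D_P:=\sum_{v\in P}D_v$. Segments of one class have disjoint subtrees, so $\sum_PN_P\le n\log_2n$. The *pendants* of $P$ are the children of its nodes that lie outside $P$. Each pendant is a leaf or the top of another segment. The *gap* of a pendant $u$ is $g_u:=\log_2(2N_P/n_u)>1$.

To account for memory, consider the packets held while the leaves beneath a pendant $u$ are read. Let $R_u$ be the total length of those that belong to children of nodes of $P$. Along the path to any leaf the $R_u$ sum to at most $s$. Hence
$$M_P:=\sum_{u\text{ pendant to }P}n_uR_u\qquad\text{satisfies}\qquad\sum_PM_P\le ns.\tag{5}$$
While $u$ is read, each earlier pendant of $P$ is either held itself or lies beneath the most recently completed node of $P$, which is held.

To account for loss, put $\Delta_v:=\beta(S_v)/n_v$ and $\Delta_P:=\max_{v\in P}\Delta_v$. Apply (3) and Lemma 2.2(a,d) one segment at a time. For $v\in P$ this gives
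$$\beta(S_v)\le3n_v+16\sum_QN_Q\sqrt{D_Q},$$
where $Q$ runs over $P$ and the segments beneath it. If $P$ has class $\ell$, at most $2^{\ell+1-j}$ of these have class $j$. Let $D_{P,j}$ be their total loss. Two applications of Cauchy–Schwarz give
$$\Delta_P^2\le C+C\sum_{j\le\ell}2^{-(\ell-j)/2}D_{P,j}.$$
Summing within each class and then over classes,
$$\sum_{P:\ n^{1/5}\le N_P\le n^{3/4}/2}\Delta_P^2\le C(D^*+n^{4/5}).\tag{6}$$

**Step 3: Many leaves are good.** Put $\eta:=\kappa/12$ and $\gamma_i:=\mathbb E[K_o\xi_i]$. Monotonicity gives $\gamma_i\ge0$, Bessel's inequality gives $\sum\gamma_i^2\le1$, and (2) gives $\sum\gamma_i\ge4\eta\sqrt n$.

Call a node *poor* if $I_v<\eta^2n_v$. Call a pendant *tiny* if its gap exceeds $g_0:=(\log L)^2$. A leaf is *good* if no node on its path is poor or tiny. A node is *good* if its subtree contains a good leaf. By Lemma 2.2(c),
$$\Delta_v^2\ge c\,n_v/r_v^2\qquad\text{for every good }v.\tag{7}$$

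The $\gamma_i$ beneath poor nodes sum to $\mathbb E[K_o\sum S_u]$, where $u$ runs over the maximal poor nodes. This is at most $\eta\sqrt n$.

For the tiny nodes, let $\mathcal B_P$ be the set of leaves whose highest tiny ancestor, possibly the leaf itself, is pendant to $P$. Reveal first the leaves that lie in no $\mathcal B_P$, and then the sets $\mathcal B_P$ in order of increasing class. Let $d_P$ be the resulting martingale increments of $K_o$, so that $\sum\|d_P\|_2^2\le1$.

When a nonempty $\mathcal B_P$ is revealed, all other leaves beneath $P$ are already known. Given the earlier leaves, $d_P$ is thus a function of the count at the top of $P$.

A node has at most $s$ children. Its tiny children therefore carry at most $b/2$ leaves, where $b:=4sN_P2^{-g_0}$. Cut $P$ into $q\le2|\mathcal B_P|/b+1$ consecutive runs, each carrying at most $b$ leaves of $\mathcal B_P$. Conditionally on the earlier leaves, apply Lemma B.1 to the counts at the tops of these runs, with $M=s+1$ and $h=\lceil2^{g_0/2}\rceil$. We obtain
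$$\sum_{i\in\mathcal B_P}\gamma_i=\mathbb E\Bigl[d_P\sum_{i\in\mathcal B_P}\xi_i\Bigr]\le C\|d_P\|_2\Bigl(\frac{|\mathcal B_P|+sN_P2^{-g_0/2}}{\log L}\Bigr)^{1/2}.$$
The numerators sum to at most $2n$ for large $n$. By Cauchy–Schwarz, the total over all $P$ is $o(\sqrt n)$.

The $\gamma_i$ of the good leaves therefore sum to at least $\eta\sqrt n$. So the number of good leaves is $m\ge\eta^2n$.

**Step 4: The good leaves branch often.** For a nonnegative vector with sum $x$, put $\operatorname{Ent}((x_u)):=\sum x_u\log(x/x_u)$. This function is nondecreasing in each coordinate. Let $m_u$ count the good leaves beneath $u$. Telescoping gives
$$m\log m=\sum_P\operatorname{Ent}\bigl((m_u)_{u\text{ pendant to }P}\bigr).$$

Call $P$ a *middle* segment if $n^{1/4}\le N_P\le n^{3/4}/2$. The lower segments lie in subtrees with at most $2n^{1/4}$ leaves, so they contribute at most $m(L/4+1)$. The good nodes hanging immediately below the higher segments are disjoint and have at least $n^{3/4}2^{-g_0}$ leaves each. There are at most $n^{1/4}2^{g_0}$ of them, so the higher segments contribute at most $m(L/4+g_0)$.

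Put $G_P:=\operatorname{Ent}((n_u))$, taken over the good pendants of $P$. Since $m_u\le n_u$, for large $n$ we have
$$\sum_{P\text{ middle}}G_P\ge\eta^2nL/3.\tag{8}$$
Also put
$$E_P:=D_P+\Delta_P^2+\sum_{u\text{ good pendant}}\Delta_u^2.$$
Each good pendant of a middle segment is the top of a segment counted in (6). Hence
$$\sum_{P\text{ middle}}E_P\le C(D^*+n^{4/5}).\tag{9}$$

**Step 5: Branching costs memory or information.** Fix a constant $g_1\ge32$ with $g_1^3\ge360/\eta^2$, and let $\alpha>0$ be arbitrary. Let $P$ be a middle segment, write $N:=N_P$, and suppose that $\Delta_P\le\sqrt N/g_0^4$. We claim that
$$G_P\le20N/g_1^3+C(\alpha M_P+\alpha^{-2}E_P).\tag{10}$$

Call a good pendant *big* if $g_u<g_1$, and *small* otherwise. A lone big pendant contributes to $G_P$ at most the total size of the small ones, because $x\log(1+y/x)\le y$. So
$$G_P\le2\sum_{u\text{ small}}g_un_u+2g_1N\,\mathbf 1_{\{\text{at least two are big}\}}.\tag{11}$$

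Suppose that two pendants are big. While the later one is read, a good node $v$ containing the earlier one is held. Then $M_P\ge cNr_v$, and $E_P\ge cN/r_v^2$ by (7). Since $x+x^{-2}\ge1$ for $x=\alpha r_v$, the last term of (11) is at most $C(\alpha M_P+\alpha^{-2}E_P)$.

Next sort the small pendants into *bands* $g\le g_u<2g$, where $g\in\{g_1,2g_1,4g_1,\dots\}$ and $g\le g_0$. In band $g$ we have $n_u\le2^{1-g}N\le N/g^6$. Members with $R_u>g/\alpha$ satisfy $g_un_u\le2\alpha n_uR_u$. Over all bands they contribute at most $2\alpha M_P$ to $\sum g_un_u$.

Call the other members of band $g$ *cheap*, and put $N':=N/g^4$. In stream order, split them greedily into groups of total size between $N'$ and $2N'$, each followed by another cheap member. This leaves a remainder of size at most $2N'$.

The *span* of a group runs from the start of its first member to the start of the next cheap member after the group. The spans within one band are disjoint. At the end of a span, the held children of nodes of $P$ have total length at most $g/\alpha$. There are two cases.

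*Case 1: members making up at least half the group's size are still held.* Sum over these members. By (7) and Hölder's inequality,
$$\sum\Delta_u^2\ge c\,\frac{(\sum n_u)^3}{(\sum n_ur_u)^2}\ge c\,\frac{(N/g^4)^3}{(N/g^6)^2(g/\alpha)^2}=c\,\frac{\alpha^2N}{g^2}.$$

*Case 2: members making up more than half the group's size lie beneath the held node $v\in P$.* Here $r_v\le g/\alpha$. Set aside the first group of this kind. For any later one, the last node $v^-$ of $P$ completed before the span exists and is good.

Let $Y$ be the sum of the scores of the absorbed members. Let $Y'$ be the sum of the scores of the other pendants absorbed during the span. Let $D$ be the total loss of the nodes of $P$ completed during the span. If $\chi$ is the distance to the support of $S_v$, then (3) gives
$$\mathbb E\chi(S_{v^-}+Y+Y')\le\sqrt D.$$

The members are good, so $\operatorname{Var}Y\ge cN'$. Replace $Y$ by an independent centered normal $G$ of the same variance. By Lemma 2.2(a,b), the left side changes by at most $2\sum n_u\Delta_u/\operatorname{Var}Y\le C\max\Delta_u$, where $u$ runs over the group.

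The density of $G$ is $(C/N')$-Lipschitz, and $I_{v^-}\ge cN$. Applying Lemma 2.2(b) to $S_{v^-}$ therefore bounds the density of $S_{v^-}+G$ by
$$C\bigl(N^{-1/2}+\Delta_P/N'\bigr)\le CN^{-1/2}.$$
Adding the independent variable $Y'$ preserves this bound. A variable with such a density has expected distance at least $c\sqrt N/r_v$ from any set of $r_v+1$ points. Thus
$$c\,\alpha\sqrt N/g\le\sqrt D+C\max\Delta_u,\qquad\text{and so}\qquad D+\sum\Delta_u^2\ge c\,\alpha^2N/g^2.$$

Within one band, different groups use disjoint terms of $E_P$. There are therefore at most $1+Cg^2E_P/(\alpha^2N)$ groups. It follows that
$$\sum_{u\text{ cheap in band }g}g_un_u\le\frac{8N}{g^3}+\frac{CE_P}{\alpha^2g}.$$
Summing over the bands and using (11) proves (10).

**Step 6: Summation.** A middle segment with $\Delta_P>\sqrt N/g_0^4$ has $G_P\le2Ng_0\le2g_0^9\Delta_P^2$. By (6) and $D^*\le n$, these segments contribute $O(g_0^9n)=o(nL)$ to (8). The first terms of (10) sum to at most $\eta^2nL/12$. Now (5), (8) and (9) give
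$$nL\le C\bigl(\alpha ns+\alpha^{-2}(D^*+n^{4/5})\bigr).$$
Take $\alpha=L/(2Cs)$. Then $D^*+n^{4/5}\ge c\,nL^3/s^2$. Since $s\le L^2$, the term $n^{4/5}$ is negligible, and (4) follows. ∎

## Appendix C: Proof of Theorem 4.1

When the efficiency tends to zero, $n_v$ is the wrong scale for $S_v$, so we weight nodes by their moments instead. Fix $p\in[1/4,3/4]$. Let $d\le AL$ be the depth, and put $\Gamma:=\log(n/I_o)$.

**Step 1: Weights.** Define
$$a_v:=\max\Bigl\{I_v,\sqrt{\mathbb ES_v^4/6}\Bigr\},\qquad \delta_v:=1-I_v/a_v.$$
Leaves have $a_v=1$ and $\delta_v=0$. At an internal node $v$ with children $u$, put
$$\bar a_v:=\sum_ua_u,\qquad w_u:=\frac{a_u}{\bar a_v},\qquad\lambda_v:=1-\frac{a_v}{\bar a_v},\qquad\epsilon_v:=\sqrt{D_v/\bar a_v}.$$
With $\zeta_v:=\sum_uw_u(1-w_u)$, Jensen's inequality gives
$$\mathbb ES_v^4\le6\sum_ua_u^2+3\sum_{u\ne u'}a_ua_{u'}=6\bar a_v^2(1-\zeta_v/2).$$
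Since also $I_v\le\bar a_v$, we have $\lambda_v\ge0$. If $\delta_v>0$, the display gives $\lambda_v\ge\zeta_v/4$. If $\delta_v=0$, then $I_v\le\sum I_u$ gives $\lambda_v\ge\sum w_u\delta_u$. In both cases
$$\sum_uw_u(1-w_u)\delta_u\le4\lambda_v.\tag{12}$$

Walk down from the root, entering child $u$ with probability $w_u$. Write $\langle x\rangle$ for the expected sum of $x_v$ over the internal nodes visited, so that $\langle1\rangle\le d$. A leaf is reached with probability $a_o^{-1}\prod(1-\lambda_v)$, where the product runs along its path. The entropy $H$ of the final leaf thus satisfies
$$\log a_o+\langle\lambda\rangle\le H\le L.\tag{13}$$
In particular, $\langle\lambda\rangle\le\Gamma$. Moreover $\epsilon_v^2\le\lambda_v+\delta_v-\sum w_u\delta_u$, and the $\delta$ terms telescope. Therefore
$$\langle\epsilon^2\rangle\le\log(n/a_o)+\delta_o\le\Gamma.$$

We now bound the following quantity from both sides:
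$$B:=\Bigl\langle\sum_uw_u(1-w_u)/r_u\Bigr\rangle.$$

**Step 2: An upper bound on $B$.** Put $z_v:=\beta(S_v)/a_v^{3/2}\le3$. Lemma 2.2(a,d) gives $(1-\lambda_v)^{3/2}z_v\le\sum w_u^{3/2}z_u+8\epsilon_v$. Hence
$$z_v\le\sum_uw_u^{3/2}z_u+8\epsilon_v+5\lambda_v.$$
By telescoping, $\langle\sum w_uz_u-z_v\rangle\le3$. Adding the last display and using $1-\sqrt w\ge(1-w)/2$,
$$\Bigl\langle\sum_uw_u(1-w_u)z_u\Bigr\rangle\le6+16\langle\epsilon\rangle+10\langle\lambda\rangle.$$
Lemma 2.2(c) gives $z_u\ge(1-\delta_u)^{3/2}/(4r_u)$, so $1/r_u\le4(z_u+\delta_u)$. With (12) and Cauchy–Schwarz we obtain
$$B\le24+64\langle\epsilon\rangle+56\langle\lambda\rangle\le24+120\sqrt{d\,\Gamma}.\tag{14}$$

**Step 3: A lower bound on $B$.** Suppose that $\Gamma\le L/2$, so that $H\ge L/2$ by (13). Let $t_u$ be the total weight of the siblings to the right of $u$. The packet of $u$ is held while these siblings are read, so $\langle\sum r_ut_u\rangle\le s$.

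The binary entropy function satisfies $H_2(x)\le Cx^{3/4}(1-x)^{1/2}$. By the chain rule, the entropy of the step taken at $v$ is
$$H_v=\sum_u(w_u+t_u)H_2\Bigl(\frac{w_u}{w_u+t_u}\Bigr)\le C\sum_u\bigl(t_u\sqrt{w_u}\bigr)^{1/2}\Bigl(\frac{w_u}{\sqrt{w_u+t_u}}\Bigr)^{1/2}.$$
Now $\sum w_u/\sqrt{w_u+t_u}\le\int_0^1x^{-1/2}\,dx=2$, so $H_v^2\le C\sum t_u\sqrt{w_u}$. Using $H=\langle H_v\rangle$, $t_u\le1-w_u$ and Cauchy–Schwarz twice more,
$$\frac{L^2}4\le d\,\langle H_v^2\rangle\le Cd\,\Bigl\langle\sum_ut_u\sqrt{w_u}\Bigr\rangle\le Cd\sqrt{sB}.$$
Thus $B\ge c_AL^2/s$.

**Step 4: Conclusion.** Put $x:=L^3/s^2$. When $\Gamma\le L/2$, Step 3 and (14) give $\Gamma\ge c_Ax-1$. When $\Gamma>L/2$ the same bound holds, because $x\le L$.

By (2) and Cauchy–Schwarz, $\psi(p)^2\le(\pi/2)I_o/n\le5e^{-c_Ax}$. Once $x$ exceeds a constant depending on $A$, this is at most $e^{-c_Ax/2}$. For smaller $x$, Theorem 3.3 with $\kappa=1/2$ gives the stated bound, after decreasing $c_A$. ∎
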